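# One Peeling Inequality: A Short Proof of the Optimus Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much spectrum is lost when SINR constraints are replaced by linear ones? Cao, Lei Yang, Zhou, Zhang and Zheng showed that their algorithm Optimus loses at most a factor of $\min\{2^\alpha+1,10\}$, up to rounding. Their analysis treats nodes as points in the plane, with pathloss $d^\alpha$ and linear power assignment, and derives the two constants from separate geometric arguments. In this paper we give a shorter proof in the same model. Both constants follow from one inequality, the SINR condition at the nearest transmitter. The proof has one lemma and needs neither a division of the plane into sectors nor separate estimates for heavy and light interferers. The same inequality lowers the factor from 9 to 7.80 at $\alpha=3$, and from 10 to 8.83 at $\alpha=4$.

## 1. INTRODUCTION

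A spectrum authority must decide how many bands each node receives, and which ones. Because interference accumulates, even the set of achievable demands is hard to describe. Cao et al. [1] replace it by a region defined by one linear constraint per node. Their main theorem says that every achievable demand vector, divided by $\min\{2^\alpha+1,10\}$ and rounded down, lies in this region and is realized by their allocation algorithm.

The existing proof passes through four lemmas and a claim. It estimates two kinds of blocked bands separately. It then bounds the interference on a band twice, first through the nearest transmitter and then through a partition of the plane into five unequal sectors. We know of no other proof with these constants. The related results in Section 7 leave their constants unspecified or let them grow with $\alpha$.

In this paper we organize the proof around one quantity, the *load* of a band at a node. If the algorithm fails at a node, the average load there exceeds 1. In a successful allocation, no load exceeds $\min\{2^\alpha+1,10\}$. Comparing these two facts proves the theorem. This approach has three benefits:

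- **One geometric inequality** – Applied once, it gives $2^\alpha+1$. Applied until no transmitter is left, it gives 10.
- **One count** – A single identity gives both the sufficiency of the linear constraints and their approximate necessity.
- **A smaller constant** – Keeping a coefficient that the main proof discards replaces 10 by $2(1+\rho+\rho^2+\rho^3+\rho^4)$, where $\rho=1-2^{-\alpha}$.

**Scope.** We use the model of the proof in [1]: nodes are points in the plane, pathloss is $d^\alpha$, and all nodes have the same worst-case received power. The algorithm is that of [1], and so is the potential function that shows it terminates. No external result is used.

## 2. PRELIMINARIES

There are $M\ge1$ bands and $K$ nodes at distinct points of the Euclidean plane. Let $d_{j,i}$ be the distance between nodes $j$ and $i$. Node $j$ has power $P_j>0$ and causes interference
$$I_{j,i}=P_j/d_{j,i}^{\alpha}$$
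at node $i\ne i'$, where $i'=j$; that is, at every node other than itself. Cao et al. take $\alpha\ge2$, but any $\alpha>0$ will do.

Under linear power assignment, all nodes have the same worst-case received power $S$. With noise $N$ and SINR threshold $\beta$, each node therefore tolerates interference up to $I^{max}=S/\beta-N$. This must be positive for the constraints of [1] to be defined. We choose the unit of power so that $I^{max}=1$.

**Definition 1.** A set $T$ of nodes is *feasible* if
$$\sum_{j\in T\setminus\{k\}}I_{j,k}\le1\qquad\text{for every }k\in T.$$
Every subset of a feasible set is feasible.

**Definition 2.** An *allocation* is a list $(A_1,\dots,A_M)$, where $A_m$ is the set of nodes holding band $m$. It is *successful* if every $A_m$ is feasible. Its *volume vector* $\mathbf V$ has entries $V_i=|\{m:i\in A_m\}|$. A vector is *achievable* if it is the volume vector of a successful allocation.

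**Definition 3.** Put $w_{j,i}=\min\{1,I_{j,i}\}$ for $j\ne i$, and $w_{i,i}=1$. The *load* of a set $T$ at node $i$ is
$$L_i(T)=\sum_{j\in T}w_{j,i}.$$

Node $j$ belongs to exactly $V_j$ of the sets $A_m$. Hence every allocation, successful or not, satisfies
$$\sum_{m=1}^M L_i(A_m)=\sum_{j=1}^K V_j\,w_{j,i}.\tag{1}$$

## 3. A CASE FOR PEELING

Feasibility controls interference only at nodes that transmit, whereas we need to bound the load at an arbitrary node $i$. The natural proxy for $i$ is its nearest transmitter $k$. Every other transmitter is heard at $k$ with at least a $2^{-\alpha}$ fraction of its strength at $i$.

This fraction cannot be improved: place $i$ midway between $k$ and a second transmitter. However, the loss affects only transmitters that are closer to $i$ than to $k$. All the others are heard at $k$ in full.

We therefore record which transmitters suffer the loss. They form a smaller feasible set, to which the same estimate applies. In the plane this peeling ends within five rounds, so the estimate that gives $2^\alpha+1$ also gives a bound independent of $\alpha$.

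## 4. THE LINEAR CONSTRAINTS

In our notation, the constraints of Optimus [1, Eq. (2)] are
$$\sum_{j=1}^K V_j\,w_{j,i}\le M\qquad\text{for every }i.\tag{2}$$
By (1), they say that the average load of a band is at most 1 at every node.

Optimus maximizes a utility subject to (2) and realizes the chosen volumes by Algorithm 1. A last phase only adds bands while preserving success, and plays no part in the bound. Write $\omega_{m,i}=\sum_{j\in A_m\setminus\{i\}}I_{j,i}$ for the interference at $i$ on band $m$.

---

**Algorithm 1** Band adjustment [1]

1. Give each node $i$ any $V_i$ bands. This is possible because (2) implies $V_i\le M$.
2. While some node $i$ can strictly lower $\sum_{m:\,i\in A_m}\omega_{m,i}$ by changing its bands, move one such node to $V_i$ bands with the smallest $\omega_{m,i}$.

---

**Theorem 1** ([1, Theorem 1]). *In the model of Section 2, if a nonnegative integer vector $\mathbf V$ satisfies (2), then Algorithm 1 ends in a successful allocation with volume vector $\mathbf V$.*

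**PROOF.** Consider the potential
$$F=\sum_{m=1}^M\ \sum_{\substack{j,k\in A_m\\ j<k}}\frac{P_jP_k}{d_{j,k}^\alpha}.$$
The terms involving node $i$ add up to $P_i\sum_{m:\,i\in A_m}\omega_{m,i}$, and a move by $i$ changes no other term. So every move strictly lowers $F$. There are finitely many allocations, so the algorithm stops.

Suppose that node $i$ then holds a band with interference above 1. Every band that $i$ does not hold also has interference above 1, since otherwise $i$ would move. On any band with interference above 1, the nodes other than $i$ contribute load at least 1, because
$$\sum_j\min\{1,I_{j,i}\}\ge\min\Big\{1,\sum_jI_{j,i}\Big\}.$$
There are at least $M-V_i+1$ such bands. In addition, $i$ itself contributes 1 on each of its $V_i$ bands. The total load at $i$ is thus at least $M+1$, contradicting (1) and (2). $\square$

## 5. PERFORMANCE BOUNDS

We now prove the main theorem of [1].

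**Theorem 2** ([1, Theorem 2]). *In the model of Section 2, let $C=\min\{2^\alpha+1,10\}$. If $\mathbf V$ is achievable, then Optimus can achieve $\lfloor\mathbf V/C\rfloor$. That is, this vector satisfies (2), and Algorithm 1 realizes it by a successful allocation.*

**PROOF.** We use the following lemma, proved in the Appendix.

**Lemma 1.** *For every feasible set $T$ and every node $i$, we have $L_i(T)\le C$.*

Take a successful allocation with volume vector $\mathbf V$. By (1) and Lemma 1, every node $i$ satisfies
$$\sum_j\lfloor V_j/C\rfloor\,w_{j,i}\ \le\ \frac1C\sum_{m=1}^M L_i(A_m)\ \le\ M.$$
So $\lfloor\mathbf V/C\rfloor$ satisfies (2), and Theorem 1 applies. $\square$

**A Smaller Constant.** The proof of Lemma 1 gives slightly more, as the Appendix shows.

**Corollary 1.** *In the same model, Lemma 1 and Theorem 2 hold with $C$ replaced by*
$$C'=\min\{2^\alpha+1,\ 2(1+\rho+\rho^2+\rho^3+\rho^4)\},\qquad\rho=1-2^{-\alpha}.$$

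In particular, $C'<7.80$ at $\alpha=3$, $C'<8.83$ at $\alpha=4$, and $C'<10$ for every $\alpha$.

**Coverage Areas.** Cao et al. introduce $d_{j,i}$ as a distance to the coverage area of $i$, but their proof treats it as a distance between points. We have followed the proof.

Without such a convention, the load bound $2^\alpha+1$ can fail. Take unit coverage disks, $\alpha=2$, $N=0$ and $\beta=\varepsilon^2$, and measure distance to the nearest point of a disk. Nodes at distance $t>1$ then cause each other interference $\varepsilon^2/(t-1)^2$. For small $\varepsilon$, a regular pentagon of circumradius $1+\varepsilon$ about $i$, together with one distant node, is feasible and has load above 5 at $i$.

## 6. COMPARISON

Table 1 matches the parts of the two proofs. The convergence argument is unchanged in substance. Both proofs use the triangle inequality and a fact about $60^\circ$ angles. The saving lies in the counting, and in comparing interference at $i$ with interference at a transmitter only once.

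| Task | Proof in [1] | This proof |
|---|---|---|
| Termination | Potential function (Lemma 1) | The same potential |
| Success | Blocked bands split into two classes, each estimated separately (Lemma 2, Claim 4) | A failure forces total load at least $M+1$ in (1) |
| Approximate necessity | Separate bounds on bands held and not held by $i$ (Lemma 3) | Identity (1) again |
| Factor $2^\alpha+1$ | Comparison with the nearest node (Lemma 4, Step 1) | Inequality (3) of the Appendix |
| Factor 10 | One $120^\circ$ and four $60^\circ$ sectors, a selected node in each, and a second comparison (Lemma 4, Step 2) | Inequality (3), at most five times |
| Load bound when $i$ transmits | A separate case in both steps | Covered by $w_{i,i}=1$ |

**Table 1: The two proofs of Theorem 2. Lemma numbers in the middle column are those of [1].**

## 7. RELATED WORK

The ideas used here come from three lines of work.

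First, truncated interference sums are standard in link scheduling. Fanghänel, Kesselheim and Vöcking [2] showed that such a sum bounds schedule length from below under linear power, up to a constant. Tonoyan [3] matched this bound in fading metrics by adding up the contributions of the slots that block a link. Halldórsson and Mitra [4, Lemma 20] proved an $O(1)$ analogue of Lemma 1 for links in general metrics. Our use of (1) also parallels the analysis of row constraints through the interference degree; see Ganesan [5, Section 2.2], whose weights differ from ours. These results do not give the constants of Theorem 2.

Second, our geometric ingredients are known. The comparison with the nearest transmitter appears in [1], which credits its sector construction to a similar one of Goussevskaia et al. [6]. The nodes chosen by peeling are *guards* in the terminology of Bodlaender and Halldórsson [7, Section 4.1]. They bound interference through guards, and report Welzl's observation that the number of guards needed is the largest number of directions with pairwise angles above $60^\circ$. Greedy selection under this angle bound is also familiar from Besicovitch covering arguments [8]. Our contribution is to combine the nearest-node comparison and the selection of guards in the single recurrence (3), which also yields Corollary 1.

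Third, total interference is a familiar potential for channel selection, as in Kauffmann et al. [9] and Babadi and Tarokh [10]. For graphs, the underlying local-improvement argument goes back to Lovász [11]. We take the power-weighted form from [1].

## 8. CONCLUSION AND FUTURE WORK

The Optimus bound follows from a potential function, a counting identity and one inequality at the nearest transmitter. We do not claim that the constant in Corollary 1 is sharp. It would be interesting to determine, for each $\alpha$, the largest load that a feasible planar set can produce.

## APPENDIX

### Proof of Lemma 1

Write $L=L_i$ and $\rho=1-2^{-\alpha}$. We may assume $T\neq\emptyset$. Let $k$ be a node of $T$ nearest to $i$, so that $k=i$ if $i\in T$. Put
$$T'=\{j\in T: d_{j,i}<d_{j,k}\}\ \subseteq\ T\setminus\{k\}.$$
Each $j\in T\setminus\{k\}$ has $d_{j,k}\le d_{j,i}+d_{i,k}\le2d_{j,i}$, and hence $I_{j,k}\ge(1-\rho)\,w_{j,i}$. If also $j\notin T'$, then $d_{j,k}\le d_{j,i}$, and hence $I_{j,k}\ge w_{j,i}$. Feasibility at $k$ now gives the *peeling inequality*
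$$L(T\setminus\{k\})-\rho\,L(T')\ \le\sum_{j\in T\setminus\{k\}}I_{j,k}\ \le\ 1.\tag{3}$$

Since $L(T')\le L(T\setminus\{k\})$, inequality (3) gives $L(T\setminus\{k\})\le2^\alpha$. Adding $w_{k,i}\le1$ gives $L(T)\le2^\alpha+1$.

Inequality (3) also gives $L(T)\le2+\rho L(T')$, so passing from $T$ to $T'$ removes load at most 2. The set $T'$ is again feasible, and we repeat until nothing is left. If $k$ is chosen in one round and $\ell$ in any later round, then
$$d_{k,i}\le d_{\ell,i}<d_{\ell,k}.$$
So $i,k,\ell$ are distinct, and $k\ell$ is the strictly longest side of the (possibly flat) triangle they form. Its angle at $i$ therefore exceeds $60^\circ$. Among any six rays from $i$, two make an angle of at most $60^\circ$. Hence there are at most five rounds, and $L(T)\le10$. $\square$

### Proof of Corollary 1

Iterating $L(T)\le2+\rho L(T')$ through the at most five rounds gives $L(T)\le2(1+\rho+\rho^2+\rho^3+\rho^4)$. So Lemma 1 holds with $C'$, and the proof of Theorem 2 applies unchanged. $\square$
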